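\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Exc}{\mathcal{E}}

\title{Efficiently List-Decodable Deletion Codes of Near-Optimal Rate\\ at the Resilience Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Codes of positive rate over $q$ symbols can be list-decoded from any fraction of deletions below $1-1/q$. At distance $\eps$ from this threshold, random codes have rate $\Omega(\eps^2)$, while the known efficient codes have rate about $\eps^3$ or less. For every fixed $q\ge2$ and every sufficiently small fixed $\eps$, we construct codes of rate $\eps^{2+o(1)}$ that can be encoded, and list-decoded from a $1-1/q-\eps$ fraction of worst-case deletions (and no insertions), in time polynomial in the block length. A short outer bound shows that the exponent $2$ is optimal. As far as we know, the corresponding problem for substitution errors remains open.
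\end{abstract}

\section{Introduction}

A code $C\subseteq[q]^n$ is $(\gamma,\delta,L)$-list-decodable if no string can be obtained from more than $L$ codewords by at most $\gamma n$ insertions and $\delta n$ deletions. Its rate is $\frac1n\log_q|C|$. Haeupler and Shahrasbi~\cite{HS} studied the best rate achievable with polynomial list size as a surface over the $(\gamma,\delta)$-plane, and enclosed it between an outer and an inner bound. Their inner bound comes from random codes, for which no efficient decoder is known. This leaves the question of how closely efficient codes over a fixed alphabet can follow the surface.

We address this question at the corner $(\gamma,\delta)=(0,1-1/q)$, where the deletion-only cut of the surface reaches rate zero. For $\delta=1-1/q-\eps$, the outer bound of~\cite{HS} has order $\eps$ and the inner bound has order $\eps^2$. The best efficient codes we know of are the binary codes of Guruswami and Wang~\cite{GW}, of rate $\widetilde\Omega(\eps^3)$.

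The cube can be traced to the two strategies behind the outer bounds of~\cite{HS}, alphabet reduction and time sharing. Consider a concatenated code. The adversary may spread its deletions evenly, so the inner code must itself work near the threshold, at rate about $\eps^2$. The adversary may also leave a $\Theta(\eps)$ fraction of the blocks intact and reduce every other block to its most frequent symbol. So the outer code has rate $O(\eps)$. The same loss occurs for substitutions, where the best rate we know for efficient list-decoding from a $1/2-\eps$ fraction of bit flips is also about $\eps^3$~\cite{GR08}.

\subsection{Our Results}

We show that, for deletions, almost all of this loss can be avoided.

\begin{theorem}\label{thm:main}
For every $q\ge2$ there are $c,\eps_0>0$ such that the following holds for every fixed $\eps\in(0,\eps_0)$. There is an infinite family of $q$-ary codes of rate at least
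\[
\eps^2\cdot\exp\Bigl(-c\sqrt{\ln(1/\eps)\,\ln\ln(1/\eps)}\Bigr)=\eps^{2+o(1)}
\]
that can be encoded, and list-decoded from a $1-\frac1q-\eps$ fraction of deletions, in time polynomial in the block length $n$. The list size is $O_{q,\eps}(\log n)$.
\end{theorem}

The adversary is unrestricted, and the sender and receiver share no randomness. The theorem concerns the cut $\gamma=0$, and we make no claim about how the running time depends on $q$ and $\eps$. To confirm that the exponent cannot be improved, we include the following bound.

\begin{proposition}\label{prop:outer}
For every $q\ge2$ and every sufficiently small $\eps>0$, a family of $q$-ary codes that is list-decodable from a $1-\frac1q-\eps$ fraction of deletions with polynomial list size has asymptotic rate at most $6q\eps^2/\ln q$.
\end{proposition}

Theorem~\ref{thm:main} rests on an inner code against which time sharing does not help. If the fraction of a block that survives exceeds $1/q$ by $\theta\gg\eps$, then the block reveals about $\eps\theta$ bits per symbol, up to a short list. This is linear in $\theta$. So the decoder collects about $\eps^2n$ bits however the deletions are distributed.

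To get this behavior, we build each inner codeword from layers that carry separate messages. A layer at scale $\Gamma$ overwrites roughly a $1/\Gamma$ fraction of the codeword with \emph{waves}, which are strings with long runs of a random common length. The length distribution is chosen so that, on average, waves slow down the embedding of any received word whose runs are shorter than $\Gamma$. This cancels what the received word can gain from the finer layers. A received word that escapes the slowdown must be tailored to the layer, and then it reveals the layer's message.

\subsection{Related Work}

\subsubsection{Bounds on the Rate}
The deletion-only bounds in~\cite{HS} go back to Haeupler, Shahrasbi and Sudan~\cite{HSS}. Guruswami, Haeupler and Shahrasbi~\cite{GHS} determined for which $(\gamma,\delta)$ a positive rate is possible. Con, Doron and Ribeiro~\cite{CDR} determined the binary insertion-only capacity by a non-constructive argument, and improved the binary deletion-only outer bound away from the threshold. Our proof of Proposition~\ref{prop:outer} combines the averaging argument of~\cite{HSS,HS} with a Markov chain computation like the one that~\cite{CDR} uses for insertions.

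\subsubsection{Efficient Codes}
Over sufficiently large constant alphabets, \cite{HSS} gives efficient codes of rate arbitrarily close to $1-\delta$ for every $\gamma$. For a fixed alphabet, \cite{GHS} concatenates these with the oscillating strings of Bukh and Ma~\cite{BM}. This covers the whole resilience region, at a rate exponentially small in $\mathrm{poly}(1/\eps)$. Liu, Tjuawinata and Xing~\cite{LTX} also use concatenation over small alphabets.

\subsubsection{Techniques We Borrow}
Our waves are randomized Bukh--Ma strings. We pass inner lists to the outer code of~\cite{HSS} in the same way as~\cite{GHS}. Inner codes that carry several messages are the basis of the multilevel concatenation of Blokh and Zyablov, which Guruswami and Rudra~\cite{GR09} adapted to list-decoding. What is new here is the layered inner code and its analysis.

\section{Outer Bound}

\begin{proof}[Proof of Proposition~\ref{prop:outer}]
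Let $\beta=5\eps$. Let $y_1y_2\cdots$ be a Markov chain on $[q]$ with a uniform start, which repeats its symbol with probability $\frac1{1+(q-1)\beta}$ and moves to each other symbol with probability $\frac\beta{1+(q-1)\beta}$. Fix $x\in[q]^n$. Let $M_t$ be the length of the longest prefix of $y$ that is a subsequence of $x_1\cdots x_t$, and let $w_t=y_{M_t+1}$. If $w_t=x_{t+1}$, then $M$ increases by one and $w$ takes a step of the chain. Otherwise neither changes. Put
\[
Z_t=(1+(q-1)\beta)^{M_t}(1-\beta)^{t-M_t}=r^{M_t-t/q}\zeta^t,
\]
where $\ln r=q\beta+O_q(\beta^2)$ and $\ln\zeta=-\frac{q-1}2\beta^2+O_q(\beta^3)$. For small $\eps$ we have $\ln r\le6q\eps$ and $r^\eps\zeta<1$.

By induction, $\E[Z_t\mathbf 1_{w_t=c}]=1/q$ for every symbol $c$. Indeed, the mass on $c=x_{t+1}$ stays $1/q$, and every other symbol gets $(1-\beta)/q+\beta/q$. Hence $\E Z_n=1$. The same computation started at time $t$ shows that the expectation of $Z_n$ given the process up to time $t$ is at most $qZ_t$. Let $\tau$ be the first time at which $M_t-t/q\ge\eps n$. Then
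\[
1\le qr^{\eps n+1}\Pr[\tau\le n]+(r^\eps\zeta)^n,
\]
so $\Pr[\tau\le n]\ge r^{-\eps n-1}/(2q)$ for large $n$.

Suppose $\tau\le n$, and let $c$ be a most frequent symbol of $x_{\tau+1}\cdots x_n$. Then the first $\lceil(1/q+\eps)n\rceil$ symbols of $y_1\cdots y_{M_\tau}ccc\cdots$ form a subsequence of $x$. For a fixed $y$ there are at most $q(n+1)$ such strings. Averaging over $y$, a code $C$ with list size $L$ satisfies $|C|\,r^{-\eps n-1}/(2q)\le q(n+1)L$.
\end{proof}

\section{Efficient Codes via Concatenation}\label{sec:concat}

From now on $q$ is fixed, constants in $O(\cdot)$ depend only on $q$, and $\eps$ is sufficiently small. Put
\[
\Lambda=\lceil\ln^2(1/\eps)\rceil,\qquad B=\Bigl\lceil\exp\sqrt{\ln(1/\eps)\ln\ln(1/\eps)}\Bigr\rceil .
\]
We use freely that $\Lambda$ exceeds any constant, $B$ exceeds any fixed power of $\Lambda$, and $1/\eps$ exceeds any fixed power of $B$. For $j\ge0$ let
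\[
\Gamma_j=B^{j+8},\qquad \alpha_j=B^{-2}(\Lambda^{11}/B)^j,
\]
and let $J$ be the least index with $\alpha_J\le\eps/\Lambda$. Finally, let
\[
\beta_0=\Lambda^2,\qquad \beta_j=\Lambda^2\alpha_{j-1}\quad(1\le j\le J),\qquad \rho=\eps B^{-8}\Lambda^{-30(J+1)}.
\]
We have $J=O(\ln(1/\eps)/\ln B)$, so $\Lambda^J=B^{O(1)}$. Together with $\alpha_{J-1}>\eps/\Lambda$, this gives
\begin{equation}\label{eq:params}
\rho\ge\eps/B^{O(1)},\qquad \Gamma_J\le B^{O(1)}/\eps,\qquad \rho\beta_j\ge\eps^3,\qquad \sum_{j=0}^J\beta_j\le2\Lambda^2 .
\end{equation}

The following inner code is constructed in Section~\ref{sec:inner}. A \emph{substring} is always contiguous.

\begin{theorem}\label{thm:inner}
Let $K=\lceil\eps^{-4}\rceil$, and let $b$ be an integer with $K\le b\le e^\Lambda$. Let $\mathcal M_0,\dots,\mathcal M_J$ be sets with $|\mathcal M_j|\le e^{2\rho\beta_jb}$. There is a map $\mathrm{In}:\mathcal M_0\times\dots\times\mathcal M_J\to[q]^{qb}$, and for every nonempty string $y$ of length at most $2qb$ there are lists $\mathcal L_j(y)\subseteq\mathcal M_j$ of size at most $K$, with the following property.

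If a substring of $y$ of length $(1+\theta)b$, where $\theta>\eps$, is a subsequence of $\mathrm{In}(m_0,\dots,m_J)$, then there is an index $j$ with $m_j\in\mathcal L_j(y)$ and $\beta_j\ge\theta-\eps$.
\end{theorem}

The outer code is the only result we import.

\begin{theorem}[Theorem 1.1 of \cite{HSS}; see also Theorem 2.1 of \cite{GHS}]\label{thm:HSS}
For all fixed $\delta',\eps'\in(0,1)$ and $\gamma'>0$ there is a family of codes of rate at least $1-\delta'-\eps'$, over an alphabet of size $\bigl(\frac{\gamma'+1}{\eps'^2}\bigr)^{O((\gamma'+1)/\eps'^3)}$, that can be encoded and list-decoded from a $\gamma'$ fraction of insertions and a $\delta'$ fraction of deletions in polynomial time. The list size is sub-logarithmic in the block length.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:HSS} with $1-\delta'=\eps/(5\Lambda^2)$, $\eps'=(1-\delta')/2$ and $\gamma'=2qK$. Let $\Sigma$ be the resulting alphabet, and let $s=\ln|\Sigma|\le\eps^{-O(1)}$. Put
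\[
b=K\lceil s\rceil,\qquad n_j=\lceil\rho\beta_jb/s\rceil,\qquad n_*=\sum_jn_j .
\]
Then $b\le e^\Lambda$. By~\eqref{eq:params}, $n_j\le2\rho\beta_jb/s$ and $\Lambda^2\rho b/s\le n_*\le4\Lambda^2\rho b/s$. So Theorem~\ref{thm:inner} applies with $\mathcal M_j=\Sigma^{n_j}$. The map and its lists form a finite object that depends only on $q$ and $\eps$, and they can be found by exhaustive search.

\emph{Encoding.} Encode the message as an outer codeword of length $N'$, and pad it with fewer than $n_*$ symbols to length $Nn_*$. Cut it into $N$ blocks, cut each block into consecutive tuples $m_j\in\Sigma^{n_j}$, and apply $\mathrm{In}$ to each block. The length is $n=Nqb$. For large $N'$ the rate is at least
\[
\frac{\eps}{10\Lambda^2}\cdot\frac{N's}{Nqb\ln q}\ge\frac{\eps\rho}{11q\ln q}\ge\frac{\eps^2}{B^{O(1)}} .
\]

\emph{Decoding.} For $i=0,\dots,N-1$, let window $i$ consist of the (at most) $2qb$ received symbols that follow position $iqb$. For each nonempty window $y$ in turn, concatenate all tuples in $\mathcal L_0(y),\dots,\mathcal L_J(y)$, and write the result down $q$ times. This produces a string $Y$ over $\Sigma$ of length at most $NqKn_*\le\gamma'N'$. Run the outer decoder on $Y$.

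\emph{Correctness.} Suppose that $(1+\theta_i)b$ symbols of block $i$ survive. At least $(1/q+\eps)n$ symbols survive in total, so $\sum_i\theta_i\ge q\eps N\ge2\eps N$. Call block $i$ good if $\theta_i>\eps$. The sum of $\theta_i-\eps$ over good blocks is at least $\eps N$.

Assign each good block to the last window that starts at or before its first surviving symbol. This window contains all its surviving symbols. At most $q$ good blocks are assigned to one window. By Theorem~\ref{thm:inner}, good block $i$ has a tuple of at least $(\theta_i-\eps)\rho b/s$ symbols in the lists of its window. These tuples occur in $Y$ in the correct order, because each window's lists were written $q$ times. Hence $Y$ and the outer codeword have a common subsequence of length at least
\[
\eps N\rho b/s-n_*\ge\frac{\eps}{4\Lambda^2}N'-n_*\ge(1-\delta')N'
\]
for large $N'$. So the outer decoder lists the message. In particular, only $O_{q,\eps}(\log n)$ messages can share a codeword, so the set of codewords has the same asymptotic rate as the encoder.
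\end{proof}

\section{Inner Code via Analyzing Layered Random Strings}\label{sec:inner}

In this section we prove Theorem~\ref{thm:inner}. We need three more parameters:
\[
\lambda_j=\frac1{\Lambda^7\Gamma_j},\qquad S_j=\Lambda^9\Gamma_j,\qquad \pi_j=\frac{\Lambda\alpha_{j-1}}{\Gamma_j}\quad(j\ge1).
\]

\subsection{The Layers}

We measure codewords in \emph{rounds} of $q$ symbols, and $x[s,t]$ denotes the part of $x$ between times $s$ and $t$, that is, rounds $s+1,\dots,t$. A string is \emph{balanced} if all symbols occur in it equally often. A \emph{filler} round is $12\cdots q$.

\paragraph{Layer $0$.} This is an infinite string $x^{(0)}$ made of independent, uniformly random balanced strings of $B^6$ rounds each. These are its \emph{tokens}.

\paragraph{Waves.} For $j\ge1$, a random \emph{wave} of level $j$ is drawn as follows. Draw $f\in(0,1)$ with density $\ln(1/f)$, and call $A=\Gamma_{j-1}/f$ the \emph{width}. Concatenate $\lfloor\Gamma_j/A\rfloor$ \emph{periods}. Each period is $c_1^{\lfloor A\rfloor}\cdots c_q^{\lfloor A\rfloor}$ for an independent, uniformly random ordering $c_1,\dots,c_q$ of $[q]$. Append filler to reach exactly $\Gamma_j$ rounds. At most $A+B\le2A$ filler rounds are needed.

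\paragraph{Layer $j\ge1$.} Go through the times $t=0,\dots,b-1$. Time $t$ is \emph{free} if no wave of this layer started in $(t-2\Gamma_j,t)$. At a free time, with probability $\pi_j$, start a fresh random wave, which occupies $[t,t+\Gamma_j]$. The layer is the list of these waves, with their widths and starting times.

\paragraph{Combining the layers.} We obtain $x^{(j)}$ from $x^{(j-1)}$ as follows. For each wave of layer $j$, take the smallest interval $[a,a']$ that contains it and whose endpoints are token boundaries of $x^{(j-1)}$. Write the wave in its place, overwrite the rest of $[a,a']$ with filler, and declare $[a,a']$ to be one \emph{new} token. All other tokens are kept.

By induction, every token of $x^{(j)}$ is balanced and has at most $2\Gamma_j$ rounds. Indeed, a new token extends its wave by at most $2\Gamma_{j-1}$ rounds on each side. Waves are separated by at least $\Gamma_j$ rounds, so new tokens do not overlap.

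\subsection{The Excess of a Received Word}

Fix a nonempty string $y$ of length at most $2qb$. Extend it in both directions by repeating its end symbols. The symbol $y_i$ occupies the interval $(i-1,i]$ of the real line, and a \emph{transition} is an integer $i$ with $y_i\ne y_{i+1}$.

For a string $w$ and an integer $p$, let $F(w,p)$ be the largest $p'$ such that $y_{p+1}\cdots y_{p'}$ is a subsequence of $w$. We think of a \emph{pointer} that moves from $p$ to $p'$ as $w$ is read. Greedy matching shows that
\[
F(ww',p)=F(w',F(w,p)),\qquad p\le F(w,p)\le p+|w|.
\]
Moreover,
\begin{equation}\label{eq:balanced}
F(w,p)=p+T\quad\text{if $w$ is balanced, has $T$ rounds, and $[p,p+T]$ has no transition.}
\end{equation}
So the pointer moves one step per round, except near transitions. There we allow it a small gain. Let $D_j$ be the set of reals within distance $30q\Gamma_j$ of a transition, and put
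\[
\mu_j(p)=\int_0^p\bigl(1-\alpha_j\mathbf 1_{D_j}(u)\bigr)\,du .
\]
The slope of $\mu_j$ lies in $[1/2,1]$. The \emph{excess} at level $j$ is
\[
\Exc_j=\sup\sum_i\Bigl(\mu_j\bigl(F(x^{(j)}[s_i,t_i],p_i)\bigr)-\mu_j(p_i)-(t_i-s_i)-S_j\Bigr).
\]
The supremum is over all finite, possibly empty, sequences of token boundaries $0\le s_1<t_1\le s_2<t_2\le\dots\le b$ of $x^{(j)}$, and over all integers $p_i$. By~\eqref{eq:balanced}, a term with $p_i\notin[-qb,2qb]$ is negative. We may therefore assume that all pointers stay in $[-qb,3qb]$.

The main lemma says that the excess can be blamed on individual layers.

\begin{lemma}\label{lem:main}
For $0\le j\le J$ there is a quantity $X_j\ge0$, depending only on $y$ and on layer $j$, such that $\E e^{\lambda_jX_j}\le2$ for a random layer $j$. For all values of the layers,
\[
\Exc_0\le X_0\qquad\text{and}\qquad \Exc_j\le X_j+\Lambda^{16}\Exc_{j-1}\quad(1\le j\le J).
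\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:inner}]
Let $\eta=\eps\Lambda^{-16(J+1)}$. Since $\Gamma_j\beta_j\le B^8\Lambda^{11J+2}$, we have $\lambda_j\eta\ge4\rho\beta_j$.

Assign to each $m\in\mathcal M_j$ an independent sample of layer $j$. For $j\ge1$, condition each sample on having at most $2\pi_jb$ waves. This event has probability at least $1/2$ by Markov's inequality. Let $\mathrm{In}(m_0,\dots,m_J)$ be $x^{(J)}[0,b]$ for the assigned layers. Let $\mathcal L_j(y)$ consist of the messages whose layer has $X_j>\eta b$.

A message belongs to $\mathcal L_j(y)$ with probability at most $4e^{-4\rho\beta_jb}$, independently of the others. By~\eqref{eq:params},
\[
\Pr\bigl[|\mathcal L_j(y)|\ge K\bigr]\le\bigl(4e^{-2\rho\beta_jb}\bigr)^K\le e^{-\eps^3bK}\le e^{-b/\eps}.
\]
There are at most $(J+1)q^{2qb+1}$ pairs $(j,y)$. So some assignment makes all lists have size at most $K$. Fix it.

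Now suppose $F(x^{(J)}[0,b],p)\ge p+(1+\theta)b$ with $\theta>\eps$. If $m_0\in\mathcal L_0(y)$ we are done, since $\theta\le q\le\beta_0$. Otherwise let $i\le J$ be maximal such that $m_j\notin\mathcal L_j(y)$ for all $j\le i$. Lemma~\ref{lem:main} gives $\Exc_i\le2\Lambda^{16i}\eta b\le\eps b/\Lambda$.

Remove from $x^{(J)}[0,b]$ the tokens created at levels above $i$, and the last token if it is incomplete. What remains is a family of intervals of $x^{(i)}$ between token boundaries, to which the definition of $\Exc_i$ applies. Hence $\mu_i$ of the pointer increases in total by at most
\[
b+\Exc_i+S_i+2q\Gamma_J+\sum_{j>i}2\pi_jb\,(2q\Gamma_j+S_i).
\]
The pointer itself advances by at most $\alpha_iqb$ more than this. By~\eqref{eq:params} we have $S_J\le\eps b/\Lambda$, and so
\[
\theta=O\Bigl(\frac\eps\Lambda+\alpha_i+\Lambda\sum_{i\le j<J}\alpha_j\Bigr).
\]
For $i=J$ this contradicts $\theta>\eps$. So $i<J$, and $\theta\le\eps+\Lambda^2\alpha_i=\eps+\beta_{i+1}$. By maximality, $m_{i+1}\in\mathcal L_{i+1}(y)$.
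\end{proof}

The rest of this section proves Lemma~\ref{lem:main}.

\subsection{A Union Bound and the Finest Layer}

For the layer under discussion, let $\mathcal F_t$ be generated by the tokens or waves that start before time $t$.

\begin{lemma}\label{lem:union}
Suppose that $\mathcal F_t$-measurable random variables $\sigma(s,t,z)$ are given for a set of integer triples with $0\le s<t\le b$ and $|z|\le4qb$, and that $\E[e^{\lambda\sigma(s,t,z)}\mid\mathcal F_s]\le e$. Let
\[
X=\max\sum_i\bigl(\sigma(s_i,t_i,z_i)-4\Lambda/\lambda\bigr),
\]
over all, possibly empty, sequences of such triples with $t_i\le s_{i+1}$. Then $\E e^{\lambda X}\le2$.
\end{lemma}

\begin{proof}
There are at most $9qb^3\le9qe^{3\Lambda}$ triples. Bound the maximum of the exponentials by their sum, and condition successively. This gives $\E e^{\lambda X}\le\sum_{k\ge0}(9qe^{3\Lambda}\cdot e^{1-4\Lambda})^k\le2$.
\end{proof}

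\begin{proof}[Proof of Lemma~\ref{lem:main} for $j=0$]
Write $T=B^6$. Let a random token advance the pointer from $p$ to $p+M$, and put $U=\mu_0(p+M)-\mu_0(p)-T$. We claim that $\E e^{\lambda_0U}\le1$. If $[p,p+qT]$ has no transition, then $U\le0$ by~\eqref{eq:balanced}.

Otherwise $[p,p+qT]\subseteq D_0$, so $U=(1-\alpha_0)M-T$. For a uniformly random string of $qT$ symbols, $M$ is binomial with parameters $qT$ and $1/q$. Such a string is balanced with probability at least $(qT+1)^{-q}$. Hoeffding's inequality therefore gives, for a token,
\[
\Pr[M>(1+\alpha_0/4)T]\le(qT+1)^qe^{-B^2/(8q)}\le\alpha_0/(4q).
\]
So $\E M\le(1+\alpha_0/2)T$ and $\E U\le-\alpha_0T/2$. Since $|U|\le qT$ and $\lambda_0=\alpha_0/(\Lambda^7T)$,
\[
\E e^{\lambda_0U}\le1-\lambda_0\alpha_0T/2+(\lambda_0qT)^2\le1 .
\]
Now apply Lemma~\ref{lem:union} to $\sigma(s,t,p)=\mu_0(F(x^{(0)}[s,t],p))-\mu_0(p)-(t-s)$, with $s$ and $t$ token boundaries, and call the result $X_0$. As $4\Lambda/\lambda_0\le S_0$, we have $\Exc_0\le X_0$.
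\end{proof}

\subsection{The Effect of One Wave}

Fix $1\le j\le J$, and abbreviate
\[
\Gamma=\Gamma_j,\quad \lambda=\lambda_j,\quad \pi=\pi_j,\qquad \ell=\Gamma_{j-1},\quad \alpha=\alpha_{j-1},\quad S=S_{j-1},\quad \mu=\mu_{j-1}.
\]
Put $\kappa=\Lambda^{-3}$ and $\Delta=\kappa^2\Gamma$. Note that $4q\ell\le S\le\Delta/3$.

We describe positions in $y$ by the coordinate $z=\mu(p)$. Unless we say otherwise, lengths of runs and distances to transitions are now measured in this coordinate. A run is \emph{short} if its length $k$ is at most $\Gamma$, and \emph{long} otherwise.

A wave of width $A$ will need roughly
\[
\mathrm{cost}(k)=\bigl(\lceil k/A\rceil-\tfrac12-\kappa\bigr)A
\]
rounds, or more, to carry the pointer across a run of length $k$. Accordingly, if $z$ lies in a short run of length $k$, we define a \emph{speed} $v$ and a density $d$ by
\[
v(z)=\max\bigl(\kappa,\,k/\mathrm{cost}(k)\bigr),\qquad d(z)=\min(1,\ell/k).
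\]
On long runs, put $v=1$ and $d=0$. The distribution of the width is chosen to make the following lemma true. It is proved in Appendix~\ref{app:speed}.

\begin{lemma}\label{lem:speed}
For every $z$ we have $\kappa\le v(z)\le3$, $\;\E[v(z)-1]\le-d(z)/3$ and $\E|v(z)-1|=O(\Lambda^2)\,d(z)$. Also, $\E\min(A,\Gamma)=O(\Lambda^2\ell)$.
\end{lemma}

Let $\Phi(z)$ be the point reached from $z$ by moving at speed $v$ for time $\Gamma$, so that $\int_z^{\Phi(z)}1/v=\Gamma$. The map $\Phi$ is increasing. The \emph{overshoot} of a wave $w$ is
\[
\omega=\sup_{p\in\mathbb Z}\,\max\bigl(0,\ \mu(F(w,p))-\Phi(\mu(p))\bigr)\le q\Gamma .
\]

\begin{lemma}\label{lem:overshoot}
$\E\,\omega\le S$.
\end{lemma}

\begin{proof}
Condition on $A$, and continue the sequence of random periods indefinitely. Embed $y_{p+1}y_{p+2}\cdots$ greedily into it, and call the runs of this suffix \emph{pieces}. A piece with $n'$ symbols uses $\lceil n'/\lfloor A\rfloor\rceil$ consecutive periods. Let $\xi_i=0$ if piece $i+1$ begins in the period in which piece $i$ ends, and $\xi_i=1$ otherwise.

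Given $\xi_1,\dots,\xi_{i-1}$, we know in which period piece $i$ ends. All we know about this period is the relative order of the $h\ge1$ symbols already matched in it. The symbol of piece $i+1$ comes after all of them with probability at most $1/(h+1)$. So $\xi_i=1$ with conditional probability at least $1/2$, and
\[
\E\bigl[e^{8\kappa(1/2-\kappa-\xi_i)}\mid\xi_1,\dots,\xi_{i-1}\bigr]\le e^{-8\kappa^2}\cosh(4\kappa)\le1 .
\]
Let $H\ge0$ be the maximum of $\sum_{i<r}(\frac12-\kappa-\xi_i)$ over all starts $p\in[-qb,2qb]$ and all $r$. There are $O(b^2)$ choices, so Jensen's inequality gives $\E H=O(\Lambda/\kappa)=O(\Lambda^4)$. From any other start, a wave meets at most one piece.

Suppose that the $\lfloor\Gamma/A\rfloor$ periods of the wave carry the pointer over $r\ge1$ pieces, the last possibly truncated, of lengths $k_1,\dots,k_r$. The length of a piece is at most its number of symbols. Counting periods,
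\[
1+\sum_{i\le r}(\lceil k_i/A\rceil-1)+\sum_{i<r}\xi_i\le\Gamma/A,\qquad\text{so}\qquad \sum_{i\le r}\mathrm{cost}(k_i)\le\Gamma+AH .
\]
At speed $v$, crossing a piece that is an entire short run takes time at most $\mathrm{cost}(k_i)$. There are at most $q+2$ other pieces. Since $k-A\le\mathrm{cost}(k)\le k+A/2$ for all $k>0$, crossing one of them takes time at most $k_i+A/2\le\mathrm{cost}(k_i)+2A$.

The total crossing time is thus at most $\Gamma+AH+O(A)$. The speed is at most $3$, and the filler has at most $2qA$ symbols. Hence $\omega=O(A(H+1))$, and this also holds if the wave has no periods. By Lemma~\ref{lem:speed},
\[
\E\,\omega=O(\Lambda^4)\,\E\min(A,\Gamma)=O(\Lambda^6\ell)\le S.\qedhere
\]
\end{proof}

We now define an upper bound on what the pointer gains from a wave. It tolerates an uncertainty of $2\Delta$ in the starting point. Let
\[
\chi(z)=\Phi(z)-z-\Gamma=\int_z^{\Phi(z)}\Bigl(1-\frac1v\Bigr),\qquad \chi^*(z)=\max_{z\le u\le z+2\Delta}\chi(u).
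\]
Call an integer $z$ \emph{near} if it is within distance $10q\Gamma$ of a transition, and \emph{far} otherwise. For near $z$ put
\[
g(z)=\lceil\chi^*(z)+\omega+3S\rceil,\qquad \tilde g(z)=g(z)+\ell .
\]
For far $z$ put $g(z)=\tilde g(z)=0$. Let $h(z)=\E[\tilde g(z)+\kappa^2|\tilde g(z)|]$, where the expectation is over the wave. Since $|\tilde g|=O(\Gamma)$, we have $\lambda|\tilde g|\le\kappa^2$, and therefore
\begin{equation}\label{eq:mgf}
\E e^{\lambda\tilde g(z)}\le1+\lambda h(z).
\end{equation}
Because $v=1$ on long runs,
\begin{equation}\label{eq:away}
\chi^*(z)=0\ \text{ and }\ h(z)\ge0\quad\text{if $z$ is more than $4\Gamma$ away from every transition.}
\end{equation}
Finally, let $W(z)=\mu_j(\mu^{-1}(z))-z$. This function is $2\alpha$-Lipschitz. It records the difference between the gains allowed at levels $j-1$ and $j$. The next lemma says that, on average, the waves pay for this difference.

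\begin{lemma}\label{lem:drift}
For all integers $z_1\le z_2$,
\[
\pi\sum_{z_1\le z<z_2}h(z)+W(z_2)-W(z_1)\le\ell/2 .
\]
\end{lemma}

\begin{proof}
Let $Z=[z_1,z_2)$, let $\nu$ be the number of near integers in $Z$, and put
\[
Q=\int_Zd(z)\,dz,\qquad V=\int_{z_1}^{z_2+4\Gamma}|v(z)-1|\,dz .
\]
Lemma~\ref{lem:speed} gives $\E V=O(\Lambda^2Q+\Gamma)$. All sums below are over the integers of $Z$.

\emph{Averaging $\chi$.} Let $T(z)=\int_0^z1/v$ and $\tilde v=v\circ T^{-1}$. Then $\chi(z)=\int_0^\Gamma(\tilde v(T(z)+\tau)-1)\,d\tau$. For $0\le\tau\le\Gamma$, a change of variables and the AM--GM inequality give
\[
\int_Z\tilde v(T(z)+\tau)\,dz=\int_{T(Z)}\tilde v(u)\tilde v(u+\tau)\,du\le\int_{T(Z)}\tilde v(u)^2\,du+O(\Gamma)=\int_Zv+O(\Gamma).
\]
Hence $\int_Z\chi\le\Gamma\int_Z(v-1)+O(\Gamma^2)$.

\emph{Passing to $\chi^*$.} Use the integral formula for $\chi$, the bound $|1-1/v|\le|v-1|/\kappa$, and the fact that $\Phi$ is increasing with $\Phi(z)\le z+3\Gamma$. They show that $\int_Z|\chi|\le3\Gamma V/\kappa$, and that the total variation of $\chi$ on $[z_1,z_2+2\Delta]$ is at most $2V/\kappa$. For $u\in[z,z+1]$, the difference $\chi^*(z)-\chi(u)$ is nonnegative and at most the variation of $\chi$ on $[z,z+2\Delta]$. These variations sum to $O(\Delta V/\kappa)=O(\kappa\Gamma V)$. Therefore
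\[
\sum_z\bigl(\chi^*(z)+\kappa^2|\chi^*(z)|\bigr)\le\Gamma\int_Z(v-1)+O(\kappa\Gamma V+\Gamma^2).
\]
By~\eqref{eq:away}, $\tilde g=\chi^*$ at far points. At near points, $0\le\tilde g-\chi^*\le\omega+4S$. Take expectations, using Lemmas~\ref{lem:speed} and~\ref{lem:overshoot} and $\kappa\Lambda^2=1/\Lambda$. We obtain
\begin{equation}\label{eq:sumh}
\sum_zh(z)\le-\Gamma Q/4+O(S\nu+\Gamma^2).
\end{equation}

\emph{The change in $W$.} With $P=\mu^{-1}(Z)$ and $|\cdot|$ denoting Lebesgue measure,
\[
W(z_2)-W(z_1)=\alpha|D_{j-1}\cap P|-\alpha_j|D_j\cap P|.
\]
For near $z$, the preimage of $[z,z+1)$ lies in $D_j$, so $|D_j\cap P|\ge\nu$. A run of length $k$ contributes $O(\min(k,\ell))$ to $|D_{j-1}|$. A short run inside $Z$ contributes $\min(k,\ell)$ to $Q$, and a long run inside $Z$ contributes at least $\Gamma-1$ to $\nu$. At most two other runs meet $Z$. So $|D_{j-1}\cap P|=O(Q+\nu/B+\ell)$.

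Combine this with~\eqref{eq:sumh}, and recall that $\pi=\Lambda\alpha/\Gamma$. The left side of the lemma is at most
\[
\alpha Q\bigl(O(1)-\Lambda/4\bigr)+\nu\bigl(O(\Lambda^{10}\alpha/B)-\alpha_j\bigr)+O(\Lambda\alpha\Gamma).
\]
The first two terms are nonpositive, since $\alpha_j=\Lambda^{11}\alpha/B$. The last is at most $\ell/2$, since $\alpha\le B^{-2}$.
\end{proof}

\subsection{A Model Pointer That Depends on One Layer}

The true pointer depends on the finer layers, which the decoder does not know. We replace it by a model that uses layer $j$ only. Given integers $s$ and $z$, let $\bar z(s)=z$ and
\[
\bar z(t+1)=\begin{cases}\bar z(t)+1+g(\bar z(t))&\text{if a wave of layer $j$ starts at time $t$,}\\ \bar z(t)+1&\text{otherwise.}\end{cases}
\]
Here $g$ is computed from the wave that starts at $t$. We call this wave near or far according to $\bar z(t)$. Let
\begin{equation}\label{eq:sigma}
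\sigma(s,t,z)=\mu_j(\mu^{-1}(\bar z(t)))-\mu_j(\mu^{-1}(z))-(t-s)=\sum_{\text{waves}}g+W(\bar z(t))-W(z),
\end{equation}
where the sum is over the waves that start in $[s,t)$.

\begin{lemma}\label{lem:model}
$\E[e^{\lambda\sigma(s,t,z)}\mid\mathcal F_s]\le e$.
\end{lemma}

\begin{proof}
Let $G=\pi\sum_uh(\bar z(u))$, summed over the free times $u\in[s,t)$. By~\eqref{eq:mgf}, we have $1-\pi+\pi\,\E e^{\lambda\tilde g}\le e^{\lambda\pi h}$. Conditioning one step at a time gives
\[
\E\Bigl[\exp\Bigl(\lambda\sum_{\text{waves}}\tilde g-\lambda G\Bigr)\Bigm|\mathcal F_s\Bigr]\le1 .
\]
Let $k$ be the number of near waves that start in $[s,t)$. It suffices to show that always
\begin{equation}\label{eq:comp}
G+W(\bar z(t))-W(z)\le(k+1)\ell .
\end{equation}
Indeed, this gives $\sigma\le\sum\tilde g-G+\ell$, and $\lambda\ell\le1$.

Set aside the $2\Gamma$ steps that begin with each near wave, truncated at $t$. Also set aside the initial stretch of non-free times, if there is one. Each of these at most $k+1$ intervals contains at most one free time, and moves $\bar z$ by $O(\Gamma)$. So it contributes $O(\pi\Gamma+\alpha\Gamma)\le\ell/2$ to the left side of~\eqref{eq:comp}.

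At most $k+1$ intervals remain, and on them $\bar z$ increases by one at every step. A non-free time in such an interval comes fewer than $2\Gamma$ steps after a far wave, so $h\ge0$ there by~\eqref{eq:away}. By Lemma~\ref{lem:drift}, each of these intervals also contributes at most $\ell/2$.
\end{proof}

We define $X_j$ by applying Lemma~\ref{lem:union} to~\eqref{eq:sigma}. It depends only on $y$ and layer $j$, and $\E e^{\lambda X_j}\le2$.

\subsection{Comparing the True Pointer with the Model}

It remains to prove the deterministic inequality in Lemma~\ref{lem:main}. The true pointer may fall behind the model, which is harmless. It can get significantly ahead only by spending the excess $\Exc_{j-1}$. We let such errors accumulate until they exceed $\Delta$, and only then restart the model. This keeps the number of restarts small.

\begin{proof}[Proof of Lemma~\ref{lem:main} for $j\ge1$]
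Fix a family of $I$ intervals and starting points as in the definition of $\Exc_j$. In each interval, let $r(\tau)$ be the true pointer at a token boundary $\tau$ of $x^{(j)}$, and let $o(\tau)=\mu(r(\tau))-\tau$ be its \emph{offset}.

We cut each interval into \emph{stages}. A stage that begins at time $s$ starts a model at $\bar z(s)=\lceil\mu(r(s))\rceil$, with offset $\bar o(\tau)=\bar z(\tau)-\tau$. It also keeps an \emph{anchor} $a_0$, initially $s$, and a \emph{debt} $c$, initially $0$. We read one token at a time. At the current boundary $\tau$ we maintain
\begin{equation}\label{eq:inv}
o(a_0)\le\bar o(\tau)+c,\qquad r(\tau)=F\bigl(x^{(j-1)}[a_0,\tau],r(a_0)\bigr),\qquad o(\tau)\le o(a_0)+2S .
\end{equation}
The stage ends when $c>\Delta$ or when the interval ends.

Let $[a,a']$ be the next token, and assume $c\le\Delta$. We first restore the first two conditions at time $a'$. If the token is not new, they hold automatically. Otherwise, let its wave start at time $t$, and let $z=\bar z(t)$. Since $a\le t$ and $\bar o(a)=z-t$, \eqref{eq:inv} gives
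\begin{equation}\label{eq:behind}
\mu(r(a))\le z+c+2S .
\end{equation}
There are three cases.

\begin{enumerate}
\item \emph{$z$ is near.} The filler on each side of the wave has at most $2q\ell$ symbols. So the pointer enters the wave at coordinate at most $u=z+c+2S+2q\ell$, and $u\in[z,z+2\Delta]$. As $\Phi$ is increasing,
\[
\mu(r(a'))\le\Phi(u)+\omega+2q\ell\le z+c+\Gamma+\chi^*(z)+\omega+3S\le z+c+\Gamma+g(z).
\]
Since $a'\ge t+\Gamma$, this gives $o(a')\le\bar o(a')+c$. Move the anchor to $a'$.

\item \emph{$z$ is far, and $[r(a),r(a)+a'-a]$ has no transition.} By~\eqref{eq:balanced}, the strings $x^{(j)}[a,a']$ and $x^{(j-1)}[a,a']$ move the pointer equally. Also, $\bar o$ does not change. Keep the anchor.

\item \emph{$z$ is far, and this interval has a transition.} Then $|\mu(r(a))-z|>(10q-2)\Gamma$, and~\eqref{eq:behind} forces $\mu(r(a))<z-(10q-2)\Gamma$. The token has at most $2q\Gamma$ symbols, so $\mu(r(a'))<z$. Hence $o(a')<\bar o(a')$. Move the anchor to $a'$.
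\end{enumerate}

Next we restore the third condition. If $\psi=o(a')-o(a_0)$ exceeds $2S$, we \emph{charge} the interval $[a_0,a']$, add $\psi$ to $c$, and move the anchor to $a'$. All of~\eqref{eq:inv} now holds at $a'$.

The charged intervals do not overlap, and their endpoints are token boundaries of $x^{(j-1)}$. By the second condition in~\eqref{eq:inv}, each gives a term $\psi-S\ge\psi/2$ in the definition of $\Exc_{j-1}$. So the final debts of all stages sum to at most $2\Exc_{j-1}$. In particular, there are at most $I+2\Exc_{j-1}/\Delta$ stages.

Consider a stage $[s,t]$ with final debt $c$. We have $\mu(r(s))\ge\bar z(s)-1$ and $\mu(r(t))\le\bar z(t)+c+2S$. The map $\mu_j\circ\mu^{-1}$ is increasing and $2$-Lipschitz, and $4\Lambda/\lambda+4S+2\le S_j$. Therefore
\[
\mu_j(r(t))-\mu_j(r(s))-(t-s)\le\bigl(\sigma(s,t,\bar z(s))-4\Lambda/\lambda\bigr)+2c+S_j .
\]
Here $|\bar z(s)|\le4qb$, so the stages form a sequence that is admissible in the definition of $X_j$. Sum over all stages and subtract $IS_j$. Since $S_j/\Delta=\Lambda^{15}$, we get
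\[
\Exc_j\le X_j+4\Exc_{j-1}+2\Lambda^{15}\Exc_{j-1}\le X_j+\Lambda^{16}\Exc_{j-1}.\qedhere
\]
\end{proof}

\appendix

\section{Proof of the Speed Estimates}\label{app:speed}

We prove Lemma~\ref{lem:speed}. The claims about $v$ are trivial on long runs, so fix a length $0<k\le\Gamma$. Put $a=k/\ell\le B$ and $d=\min(1,1/a)$. Then $k/A=af$. For $u>0$ let
\[
\phi(u)=\frac{u}{\lceil u\rceil-1/2}-1,\qquad \Psi(u)=\int_0^u\phi .
\]

\paragraph{Comparison with $\phi$.} Let $u=k/A$ and $i=\lceil u\rceil$. Then $k/\mathrm{cost}(k)=u/(i-\frac12-\kappa)\le3$, so $\kappa\le v\le3$. This ratio exceeds $1+\phi(u)$ by $O(\kappa/i)$. Taking the maximum with $\kappa$ matters only when $i=1$, and adds at most $\kappa$. Also $|\phi(u)|\le1/(2i-1)$. Hence
\begin{equation}\label{eq:phi}
|\phi(u)|\le\min(1,1/u),\qquad |v-1-\phi(u)|=O(\kappa)\min(1,1/u).
\end{equation}

\paragraph{Absolute values.} For $a\ge1$,
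\[
\E\min\Bigl(1,\frac1{af}\Bigr)=\int_0^{1/a}\ln\frac1f\,df+\frac1a\int_{1/a}^1\frac{\ln(1/f)}f\,df=\frac{1+\ln a+\frac12\ln^2a}{a}.
\]
Since $\ln B\le\Lambda$, it follows that $\E\min(1,A/k)=O(\Lambda^2)d$. This is trivially true for $a<1$ as well. By~\eqref{eq:phi}, $\E|v-1|=O(\Lambda^2)d$. Taking $k=\Gamma$ gives $\E\min(A,\Gamma)=O(\Lambda^2\ell)$.

\paragraph{The mean.} The function $\phi$ integrates to zero between consecutive integers. For $u\in[i-1,i]$,
\[
\Psi(u)=\frac{(u-i+1)(u-i)}{2i-1}\le0 .
\]
Write $\ln(1/f)=\int_f^1dw/w$ and exchange the order of integration. This gives
\[
\E\,\phi(af)=\frac1a\int_0^a\frac{\Psi(u)}u\,du\le\frac1a\int_0^{\min(a,1)}(u-1)\,du\le-\frac d2 .
\]
By~\eqref{eq:phi}, $\E[v-1]\le-d/2+O(\kappa\Lambda^2)d\le-d/3$. \qed

\end{document}
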